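\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\newtheorem{assumption}{Assumption}
\smartqed

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Complete Invariants of Loss Families: A Short Proof on the Quantile Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Changing the tuning parameter of a loss may change the quantity being estimated. Halkiewicz showed that, under explicit model assumptions, optimal rules are classified by the level for quantile scores, by the link for margin losses, and by the threshold for Huber losses. The last statement holds for strictly skewed noise, and the hardest part of the original argument is a case analysis showing that this includes every asymmetric Laplace law. We replace that analysis by one change of variable and a one-line inequality. Written on the quantile scale, the Huber estimating equation compares the two tail probabilities directly, so no exponential moment has to be computed. Short proofs of the other two statements and of the convex interpolation theorem are included. The same change of variable shows that, for noise with a positive continuous density and a finite mean, the threshold is a complete invariant exactly when the trimmed mean is strictly monotone in the trimming proportion. It also settles the Gumbel and skew-normal cases, for which the original paper gave numerical evidence.
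\end{abstract}

\section{Introduction}
\label{intro}

An analyst who raises a Huber threshold usually intends to trade robustness for efficiency. If the noise is symmetric, the estimand stays where it is. If the noise is skewed, the estimand can move, and one would like to know whether two thresholds can ever lead to the same optimal rule. The question makes sense for any family of losses.

Halkiewicz \cite{Halkiewicz} answers it for three families. His main result is that two losses share an optimal rule exactly when they have the same quantile level, the same margin link or the same Huber threshold, respectively \cite[Theorems 1--3 and Proposition 1]{Halkiewicz}. The first two statements stay close to classical facts about quantile scores \cite{Gneiting} and margin losses \cite{Zhang,ReidWilliamson}. Most of the work goes into the third. It has two parts: the Huber location is strictly monotone in the threshold when the noise is \emph{strictly skewed}, and every asymmetric Laplace law is strictly skewed. Strict skewness is itself a sign condition at the unknown root of the estimating equation, so a proof of the first part alone would leave the difficulty untouched.

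The only proof of the second part that we know is the one in \cite{Halkiewicz}. It finds the sign of the root and then treats three regimes, according to the position of the root and the size of the threshold. It needs explicit truncated moments, a hyperbolic inequality, the monotonicity of an auxiliary function and a logarithmic inequality. The proof below needs none of these. It rests on the observation that the Huber equation can be written
\[
\int_{-s}^{t}\frac{u}{J(u)}\,du=0,
\]
where $\frac12-s$ and $\frac12-t$ are the two clipped tail probabilities and $J(u)$ is the density at the $(\frac12+u)$-quantile. If $J(u)<J(-u)$ for $u>0$, then $t<s$, and this is strict skewness. For an asymmetric Laplace law, $J$ is the minimum of two affine functions and the comparison can be read off.

The ingredients have a history. Taggart \cite[eq.~(3.6)]{Taggart} writes the estimating equation of Huber \cite{Huber} as an equality of areas determined by the distribution function, which is equivalent to setting \eqref{eq:window} below to zero. Thompson et al.\ \cite[eq.~(3.2)]{Thompson} differentiate the Huber location of a weighted sample with respect to the threshold. Like them and like \cite{Halkiewicz}, we use the implicit function theorem for that step. The function $J$ is a shift of the density-quantile function \cite{Parzen}, and comparing its values at complementary levels is a classical notion of skewness \cite{Doksum,vanZwet,MacGillivray}. Monotonicity of other families of location functionals is studied by Li \cite{Li} for trimmed means and by Kovchegov \cite{Kovchegov} for $L^p$ centres.

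To our knowledge, the contributions of this paper are:
\begin{itemize}
\item the proof of strict skewness on the quantile scale, which treats all thresholds at once (Proposition~\ref{prop:laplace});
\item a description, through trimmed means, of the noise laws for which the threshold is a complete invariant, a problem left open in \cite{Halkiewicz} (Theorem~\ref{thm:trimmed});
\item strict skewness of the Gumbel and skew-normal laws (Proposition~\ref{prop:examples}).
\end{itemize}

Section~\ref{sec:setup} fixes terminology, and Section~\ref{sec:huber} contains the whole proof of the Huber result. Section~\ref{sec:others} completes the classification and also proves the convex interpolation theorem \cite[Theorem 4]{Halkiewicz}. The arguments in that section are standard ones in compact form, and we claim no novelty for them. Section~\ref{sec:noise} gives the two extensions, and Section~\ref{sec:discussion} discusses their scope. No result of \cite{Halkiewicz} is used in any proof.

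\section{Optimal rules and complete invariants}
\label{sec:setup}

\paragraph{Notation.}
We use the framework of \cite{Halkiewicz}. A loss $L(\theta,a)$ is nonnegative, measurable and continuous in the action $a$. Given a class $\cD$ of rules and an optimality criterion, $\cO(L)\subseteq\cD$ is the set of optimal rules. Under \emph{oracle} optimality these minimize the risk over $\cD$ at every $\theta$. Under \emph{posterior Bayes} optimality they minimize the posterior expected loss for almost every observation $x$, and rules that agree almost surely are identified.

\begin{definition}[Exclusivity; complete invariants]
Losses $L,L'$ are \emph{compatible} if $\cO(L)\cap\cO(L')\ne\emptyset$. A partition of a family $\cM$ of losses is a \emph{total exclusivity partition} if losses in different parts are never compatible. It is \emph{realizable} if each part contains a loss that has an optimal rule. A map $I$ on $\cM$ is a \emph{complete invariant} if its level sets form a total exclusivity partition and $\cO$ is nonempty and constant on each of them.
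\end{definition}

\begin{lemma}[Unique optimal rules]
\label{lem:invariant}
Suppose that $\cO(L)=\{d_{I(L)}\}$ for all $L\in\cM$. Then $I$ is a complete invariant if and only if $\lambda\mapsto d_\lambda$ is injective on $I(\cM)$. In that case compatibility is an equivalence relation, its classes are the level sets of $I$ and also the fibres of $\cO$, and they form a realizable total exclusivity partition.
\end{lemma}

\begin{proof}
Compatibility of $L$ and $L'$ and the equality $\cO(L)=\cO(L')$ both mean that $d_{I(L)}=d_{I(L')}$. \qed
\end{proof}

\section{Huber thresholds and the quantile scale}
\label{sec:huber}

Let $X=\theta+Z$, where $Z$ has distribution function $F$, a continuous strictly positive density $p$ on $\R$, and a finite mean. For $\kappa>0$ put
\[
\psi_\kappa(u):=\max(-\kappa,\min(u,\kappa)),\qquad
\ell_\kappa(u):=\int_0^u\psi_\kappa(y)\,dy .
\]
The canonical Huber loss is $L_\kappa(\theta,a):=\ell_\kappa(a-\theta)$. Let $\cO_{\mathrm{eq}}$ be oracle optimality over the equivariant rules $\delta_b(x)=x-b$, $b\in\R$. At every $\theta$, the rule $\delta_b$ has the finite risk $R_\kappa(b):=\E\,\ell_\kappa(b-Z)$.

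\subsection{The estimating equation}

Write $w:=F-\frac12$. This is an increasing bijection of $\R$ onto $(-\frac12,\frac12)$ with $w'=p$, and it vanishes at the median $m$.

\begin{lemma}[Derivative of the risk]
\label{lem:window}
For every $b\in\R$ and $\kappa>0$,
\begin{equation}
\label{eq:window}
R_\kappa'(b)=G(b,\kappa):=\int_{b-\kappa}^{b+\kappa}w(y)\,dy .
\end{equation}
The function $G(\cdot,\kappa)$ is strictly increasing and has a zero $b_\kappa\in(m-\kappa,m+\kappa)$, which is the unique minimizer of $R_\kappa$.
\end{lemma}

\begin{proof}
Since $\ell_\kappa$ is $C^1$ and Lipschitz, $R_\kappa'(b)=\E\,\psi_\kappa(b-Z)$. Taking expectations in
\[
\psi_\kappa(b-Z)=\int_{b-\kappa}^{b+\kappa}\bigl(\1\{Z\le y\}-\tfrac12\bigr)\,dy
\]
gives \eqref{eq:window}. As $w$ is strictly increasing and $w(m)=0$, the continuous function $G(\cdot,\kappa)$ is strictly increasing, negative at $m-\kappa$ and positive at $m+\kappa$. \qed
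\end{proof}

The median thus splits $[b_\kappa-\kappa,b_\kappa+\kappa]$ into two pieces, of probabilities
\[
s_\kappa:=-w(b_\kappa-\kappa)>0,\qquad t_\kappa:=w(b_\kappa+\kappa)>0 .
\]
In these terms $P(|Z-b_\kappa|\le\kappa)=s_\kappa+t_\kappa$, and
\begin{equation}
\label{eq:tails}
P(Z-b_\kappa>\kappa)-P(Z-b_\kappa<-\kappa)=s_\kappa-t_\kappa .
\end{equation}

\subsection{Strict skewness and the threshold}

\begin{definition}[Strict skewness \cite{Halkiewicz}]
The noise $Z$ is \emph{strictly skewed} with sign $\sigma\in\{+1,-1\}$ if the difference \eqref{eq:tails} has sign $\sigma$ for all $\kappa>0$.
\end{definition}

For $|u|<\frac12$ let $J(u):=p(w^{-1}(u))$. Replacing $Z$ by $-Z$ turns $J(u)$ into $J(-u)$ and $b_\kappa$ into $-b_\kappa$, and so exchanges $s_\kappa$ with $t_\kappa$. It is therefore enough to prove statements about strict skewness for $\sigma=+1$.

\begin{proposition}[A density criterion; asymmetric Laplace noise]
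\label{prop:laplace}
\begin{enumerate}
\item If $J(u)<J(-u)$ for all $u\in(0,\frac12)$, then $Z$ is strictly skewed with $\sigma=+1$.
\item Let $r,l>0$ be distinct. Suppose that, up to a translation, $p(z)=Ae^{lz}$ for $z<0$ and $p(z)=Ae^{-rz}$ for $z\ge0$, where $A=rl/(r+l)$. Then $Z$ is strictly skewed with $\sigma=\mathrm{sign}(l-r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $\kappa$, write $s=s_\kappa$ and $t=t_\kappa$, and substitute $u=w(y)$ in $G(b_\kappa,\kappa)=0$. If $t\ge s$, we obtain
\[
0=\int_{-s}^{t}\frac{u\,du}{J(u)}
\ \ge\ \int_{-s}^{s}\frac{u\,du}{J(u)}
=\int_0^s u\Bigl(\frac1{J(u)}-\frac1{J(-u)}\Bigr)du\ >\ 0 .
\]
Hence $t<s$.

(ii) The density is positive and continuous with a finite mean. Reflection exchanges $r$ and $l$, so assume $r<l$. We have $p=lF$ to the left of the mode and $p=r(1-F)$ to its right. The first expression increases on $\R$, the second decreases, and they agree at the mode. Thus $p=\min\{lF,\,r(1-F)\}$ everywhere, and for $0<u<\frac12$,
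\[
J(u)\le r(\tfrac12-u)<\min\bigl\{l(\tfrac12-u),\,r(\tfrac12+u)\bigr\}=J(-u).
\]
Now apply (i). \qed
\end{proof}

\begin{theorem}[The threshold is a complete invariant]
\label{thm:huber}
Let $Z$ be strictly skewed, for instance asymmetric Laplace. Then $\cO_{\mathrm{eq}}(cL_\kappa)=\{\delta_{b_\kappa}\}$ for all $c,\kappa>0$. The map $\kappa\mapsto b_\kappa$ is $C^1$ and strictly monotone, and
\begin{equation}
\label{eq:derivative}
\frac{db_\kappa}{d\kappa}=\frac{s_\kappa-t_\kappa}{s_\kappa+t_\kappa}
=\frac{P(Z-b_\kappa>\kappa)-P(Z-b_\kappa<-\kappa)}{P(|Z-b_\kappa|\le\kappa)} .
\end{equation}
The division of the cone $\{cL_\kappa:c,\kappa>0\}$ into the rays $\{cL_\kappa:c>0\}$ is a realizable total exclusivity partition.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:window}, since $cR_\kappa$ and $R_\kappa$ have the same minimizer. By the fundamental theorem of calculus $G$ is $C^1$, with $\partial_bG=t_\kappa+s_\kappa>0$ and $\partial_\kappa G=t_\kappa-s_\kappa$ at $(b_\kappa,\kappa)$. The implicit function theorem shows that $b_\kappa$ is $C^1$ with derivative \eqref{eq:derivative}, which has the constant sign $\sigma$. Distinct thresholds therefore give distinct optimal rules. In particular the rays are disjoint, and Lemma~\ref{lem:invariant} applies with $I(cL_\kappa)=\kappa$. \qed
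\end{proof}

Skewness entered this proof only to fix the sign of the derivative. The description of $\cO_{\mathrm{eq}}$, the smoothness of $b_\kappa$ and formula \eqref{eq:derivative} hold without it.

\section{Quantile scores, margin losses and mixtures}
\label{sec:others}

The remaining theorems of \cite{Halkiewicz} concern Bayes optimality. Each of the first two follows from a single identity, and the third from compactness.

\subsection{Quantile scores}

Let $\Theta\subseteq\R$ contain two points $\theta_0<\theta_1$, and let actions be real. Consider
\[
L(\theta,a)=(\1\{\theta<a\}-\tau)\bigl(g(a)-g(\theta)\bigr)+h(\theta),
\]
with $\tau\in(0,1)$, $g:\R\to\R$ continuous and strictly increasing, and $h\ge0$ measurable. The level $\tau=\tau(L)$ can be recovered from $L$, because
\[
\frac{L(\theta_1,\theta_0)-L(\theta_1,\theta_1)}{L(\theta_0,\theta_1)-L(\theta_0,\theta_0)}=\frac{\tau}{1-\tau}.
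\]
Let $\cM_{\mathrm q}$ consist of the losses of this form with $\E[\,|g(\theta)|+h(\theta)\mid X]<\infty$ almost surely. Every level occurs in $\cM_{\mathrm q}$, as the choice $g=\arctan$, $h=0$ shows.

\begin{theorem}[The level is a complete invariant]
\label{thm:quantile}
Suppose that almost every posterior is supported on an interval, with a distribution function $F_x$ that is continuous on $\R$ and strictly increasing on that interval. Suppose also that $\cD$ contains the rules $d_\tau(x):=F_x^{-1}(\tau)$, $0<\tau<1$. Under posterior Bayes optimality, $\cO(L)=\{d_{\tau(L)}\}$ for all $L\in\cM_{\mathrm q}$, and $\tau$ is a complete invariant on $\cM_{\mathrm q}$.
\end{theorem}

\begin{proof}
We use the usual consistency argument (cf.\ \cite{Gneiting}). Fix $x$ outside a null set and let $q=d_\tau(x)$. Posterior expected losses are finite, and for $a\ne q$,
\begin{align*}
L(\theta,a)-L(\theta,q)={}&(\1\{\theta<q\}-\tau)\bigl(g(a)-g(q)\bigr)\\
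&+(\1\{\theta<a\}-\1\{\theta<q\})\bigl(g(a)-g(\theta)\bigr).
\end{align*}
The first term has posterior mean zero. The second is nonnegative, and it is positive when $\theta$ lies strictly between $a$ and $q$, an event of probability $|F_x(a)-\tau|>0$. So $q$ is the only minimizer. Since $F_x(d_\tau(x))=\tau$, different levels give different rules, and Lemma~\ref{lem:invariant} applies. \qed
\end{proof}

\subsection{Margin losses}

Let $Y\in\{-1,+1\}$ and $\eta(x):=P(Y=1\mid X=x)$, and let $\cD$ consist of all measurable real scores. A margin loss $L_\phi(y,a)=\phi(ya)$ is \emph{regular} if $\phi\ge0$ is convex, $C^1$ and strictly decreasing (so that $\phi'<0$), and $H_\phi(a):=\phi'(-a)/\phi'(a)$ is an increasing homeomorphism of $\R$ onto $(0,\infty)$.

\begin{theorem}[The link is a complete invariant]
\label{thm:margin}
Suppose that $\eta(X)$ lies in $(0,1)$ almost surely and falls in each nonempty open subinterval with positive probability. Put $o:=\eta/(1-\eta)$. Under posterior Bayes optimality, $\cO(L_\phi)=\{H_\phi^{-1}\circ o\}$ for every regular margin loss, and $H_\phi$ is a complete invariant on these losses.
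\end{theorem}

\begin{proof}
The Bayes score is found as in \cite{Zhang,ReidWilliamson}:
\[
\frac{d}{da}\bigl[\eta\phi(a)+(1-\eta)\phi(-a)\bigr]=(1-\eta)\,|\phi'(a)|\,\bigl(H_\phi(a)-o\bigr),
\]
so $H_\phi^{-1}(o)$ is the only minimizer. If $L_\phi$ and $L_{\tilde\phi}$ have the same optimal rule, then the open set $\{H_\phi^{-1}\ne H_{\tilde\phi}^{-1}\}$ is null for the law of $o(X)$. That law has full support in $(0,\infty)$, so the set is empty and $H_\phi=H_{\tilde\phi}$. Lemma~\ref{lem:invariant} applies. \qed
\end{proof}

\subsection{Mixtures of two losses}

Let the action space $\cA$ be a closed subset of a finite-dimensional normed space. Fix a law $Q$ for $\theta$ and losses $L_0,L_1$. For $\alpha\in[0,1]$ put $L_\alpha:=(1-\alpha)L_0+\alpha L_1$ and $B_\alpha(a):=\int L_\alpha(\theta,a)\,Q(d\theta)$. The optimal acts for $L_\alpha$ are the minimizers of $B_\alpha$.

\begin{theorem}[Convex interpolation]
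\label{thm:convexity}
Let $B_0$ and $B_1$ be finite, continuous and coercive. Suppose that each $B_\alpha$ has exactly one minimizer $a^*(\alpha)$, and that $a^*(0)\ne a^*(1)$. Then $a^*$ is continuous and has uncountable image. The compatibility classes of the segment $\{L_\alpha\}$ are the sets on which $a^*$ takes a given value. Hence there are uncountably many, and no countable set contains an optimal act for each $L_\alpha$.
\end{theorem}

\begin{proof}
We follow the closed-graph proof of Berge's maximum theorem \cite{Berge}. The set $K:=\{a\in\cA:B_1(a)\le B_1(a^*(0))\}$ is compact. It contains every $a^*(\alpha)$, because an act outside $K$ is worse than $a^*(0)$ for $B_1$ and no better for $B_0$. The graph of $a^*$ is defined in $[0,1]\times K$ by the closed conditions $B_\alpha(a)\le B_\alpha(a')$, $a'\in\cA$. A map into a compact space with closed graph is continuous. So $\|a^*(\alpha)-a^*(0)\|$ is continuous and nonconstant on $[0,1]$, and it takes uncountably many values. Lemma~\ref{lem:invariant} with $I(L_\alpha)=a^*(\alpha)$ gives the rest. \qed
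\end{proof}

\section{Noise laws that separate thresholds}
\label{sec:noise}

We return to the setting of Section~\ref{sec:huber}, without assuming skewness. Write $W:=w^{-1}$, so that $W'=1/J$.

\subsection{Huber locations and trimmed means}

For $0<v<\frac12$, the mean of $Z$ after removing probability $\frac12-v$ from each tail is
\[
T(v):=\frac1{2v}\int_{-v}^{v}W(u)\,du .
\]
Define $v_\kappa$ by $W(v_\kappa)-W(-v_\kappa)=2\kappa$, so that the retained interval has length $2\kappa$. The map $\kappa\mapsto v_\kappa$ is an increasing homeomorphism of $(0,\infty)$ onto $(0,\frac12)$.

\begin{theorem}[Characterization by trimmed means]
\label{thm:trimmed}
For every $\kappa>0$, the numbers $db_\kappa/d\kappa$ and $T'(v_\kappa)$ have the same sign (positive, negative or zero). Consequently:
\begin{enumerate}
\item $Z$ is strictly skewed if and only if $T'$ has no zero;
\item the threshold is a complete invariant on $\{cL_\kappa:c,\kappa>0\}$ if and only if $T$ is strictly monotone.
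\end{enumerate}
\end{theorem}

\begin{proof}
Let $v=v_\kappa$, and let $\beta$ be the midpoint of $[W(-v),W(v)]$. Substituting $u=w(y)$ and integrating by parts,
\[
G(\beta,\kappa)=\int_{-v}^{v}uW'(u)\,du
=v\bigl(W(v)+W(-v)\bigr)-\int_{-v}^{v}W(u)\,du=2v^2T'(v).
\]
By Lemma~\ref{lem:window}, $T'(v)$ has the sign of $\beta-b_\kappa$. The strictly increasing function $b\mapsto w(b+\kappa)+w(b-\kappa)$ vanishes at $\beta$ and equals $t_\kappa-s_\kappa$ at $b_\kappa$. So $s_\kappa-t_\kappa$ also has the sign of $\beta-b_\kappa$, and \eqref{eq:derivative} gives the first claim. Part (i) follows because $T'$ is continuous.

For (ii), the threshold is well defined on the cone, since $c\psi_\kappa$ has its corners at $\pm\kappa$. By Lemma~\ref{lem:invariant} it is a complete invariant exactly when the continuous map $\kappa\mapsto b_\kappa$ is injective, that is, strictly monotone. A $C^1$ function on an interval is strictly monotone exactly when its derivative neither takes both signs nor vanishes on a whole open subinterval. By the first claim, this holds for $\kappa\mapsto b_\kappa$ if and only if it holds for $T$. \qed
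\end{proof}

\subsection{Gumbel and skew-normal noise}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For the skew-normal law we use a result of Sampford \cite{Sampford}: the hazard rate $\nu:=\varphi/(1-\Phi)$ satisfies $\nu'>0$ and $\nu''>0$ on $\R$.

\begin{proposition}[A log-density criterion]
\label{prop:examples}
Let $p$ be a positive $C^2$ density on $\R$ such that $k:=(\log p)''$ is negative and strictly increasing. Then $Z$ is strictly skewed with $\sigma=+1$. This covers the Gumbel density $\exp(-z-e^{-z})$ and the skew-normal densities $2\varphi(z)\Phi(\gamma z)$ with $\gamma>0$. For $\gamma<0$ the skew-normal law is strictly skewed with $\sigma=-1$.
\end{proposition}

\begin{proof}
A log-concave density decays at least exponentially, so $\E|Z|<\infty$ and $J(u)\to0$ as $u\to\pm\frac12$. Thus $\Delta(u):=J(-u)-J(u)$ extends continuously to $[0,\frac12]$ and vanishes at both ends. If $\Delta$ is not positive throughout $(0,\frac12)$, it attains its minimum at an interior point $u$ with $J(-u)\le J(u)$. Now $J'=(\log p)'\circ W$ and $J''=(k\circ W)/J$, while $k(W(-u))<k(W(u))<0$. Therefore
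\[
\Delta''(u)=\frac{k(W(-u))}{J(-u)}-\frac{k(W(u))}{J(u)}<0,
\]
which is impossible at a minimum. So Proposition~\ref{prop:laplace}(i) applies.

For the Gumbel law $k(z)=-e^{-z}$. For the skew-normal law with $\gamma>0$, $k(z)=-1-\gamma^2\nu'(-\gamma z)$. Both functions are negative and strictly increasing. The case $\gamma<0$ follows by reflection. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

On the original scale, the two tails of a Laplace law have to be integrated from a root whose position relative to the mode varies with the threshold. This is the source of the cases in \cite{Halkiewicz}. On the quantile scale the tail probabilities determine the limits of integration, and the threshold no longer appears in the integrand. One comparison of $J(u)$ with $J(-u)$ then serves for every threshold.

Like the original result, ours concern the canonical Huber losses and noise with a positive continuous density and a finite mean. Within that class, Theorem~\ref{thm:trimmed} decides exclusivity from the quantile function, without solving the estimating equation. We have not treated laws with atoms or gaps. Nor do we address the other question raised in \cite{Halkiewicz}, whether level and threshold are jointly a complete invariant for M-quantile losses.

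\end{document}
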